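# A Short Proof of the Risk Bound for Randomized ERM, with an Application to Sparse Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheth and Khardon (2019) support direct loss minimization with an agnostic risk bound for a randomized form of empirical risk minimization. We prove their bound, with the same constants, in one chain of four inequalities. The proof treats the random perturbation as a scaled draw from the prior, and uses no KL divergence, variational formula, covering argument, or separate treatment of the boundary. It requires the loss to be Lipschitz only on average, so it also covers sparse Gaussian process regression with the unsmoothed log loss.

## 1. Introduction

An approximate posterior is usually computed in order to make predictions, and it is natural to select it by the loss of those predictions. Direct loss minimization does this by running empirical risk minimization (ERM) on the parameters $\theta$ of the approximation. The learning-theoretic question is whether the result predicts nearly as well as the best member of the family, even when the model is wrong.

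The main theorem of Sheth and Khardon (2019) answers this question for Randomized ERM, which averages the training loss over a small cube around each candidate. Their proof passes through four lemmas. It decomposes the risk, applies the compression lemma (the Donsker–Varadhan inequality), removes the perturbation, and distinguishes competitors inside and outside the search region. It then evaluates a KL divergence.

In this paper, we show that one observation makes most of this unnecessary. For some $t\in(0,1]$, the search region is $(1-t)\Theta$ and the perturbation is $tV$, where $\Theta$ is the hypothesis space and $V$ is uniform on $\Theta$. Two facts follow. First, the perturbed solution ranges over a fraction $t^M$ of $\Theta\subset\mathbb R^M$, so overfitting is controlled by discarding the rest of a nonnegative integral. Second, every competitor $\theta$, including one on the boundary, has the feasible counterpart $(1-t)\theta$. One use of Jensen's inequality and the Lipschitz condition then give the theorem.

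The argument draws on two lines of earlier work. The first is PAC-Bayesian analysis. Measuring the complexity of a set of hypotheses by its volume or prior mass goes back to Shawe-Taylor and Williamson (1997) and McAllester (1999). The shortest existing route to the theorem that we know is to specialize the standard in-expectation PAC-Bayes argument (Catoni, 2007; Alquier, 2024, Section 4.1), which is in essence what Sheth and Khardon do. That route needs the variational formula, a further use of Jensen's inequality over the sample, and a KL computation. Our first two inequalities obtain the required special case directly. The second line is online learning. Shrinking a convex set toward a competitor is the device of Blum and Kalai (1999), used again by Hazan et al. (2007). Neither idea is new here, and our contribution is the short proof that their combination gives.

We know of no other published proof of the theorem. The discretization and Rademacher arguments in the appendices of Sheth and Khardon (2019) assume a bounded loss and prove different statements. The later work of Wei et al. (2021) and Wei and Khardon (2022) is mainly concerned with optimization and empirical performance.

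## 2. Technical Results

This section states the theorem and two consequences. Appendix A contains the complete proof of the theorem, followed by the proof of Corollary 2. Appendix B verifies the conditions for sparse GPs. None of the proofs relies on a result from the cited papers.

### 2.1. The Agnostic Bound for Randomized ERM

Let $\Theta=[-B,B]^M$, and let $\|\cdot\|$ be the infinity norm. The sample $S=(z_1,\dots,z_n)$ consists of i.i.d. labeled examples $z_i=(x_i,y_i)$ drawn from $\mathcal D$. For a measurable loss $\ell$ that is integrable at each $\theta$, write

$$R(\theta)\triangleq \mathop{\mathrm E}_{z\sim\mathcal D}\ell(\theta,z),\qquad \hat R(\theta)\triangleq\frac1n\sum_{i=1}^n\ell(\theta,z_i).$$

We assume that, for some $L>0$ and all $\theta,\theta'\in\Theta$,

$$|\ell(\theta,z)-\ell(\theta',z)|\le L(z)\,\|\theta-\theta'\|,\qquad \mathop{\mathrm E}_{z\sim\mathcal D}L(z)\le L. \tag{1}$$

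Sheth and Khardon assume the special case $L(z)\equiv L$. The loss need not be bounded or convex.

Fix $\lambda>0$, put $t\triangleq M/(3BL\lambda)$, and let $V$ be uniform on $\Theta$ and independent of $S$. The **Randomized ERM Algorithm** returns a measurably chosen

$$\hat\theta\in\mathop{\arg\min}_{\bar\theta\in(1-t)\Theta}\ \mathop{\mathrm E}_V\hat R(\bar\theta+tV). \tag{2}$$

This is exactly their algorithm, because $(1-t)\Theta=[-B+\frac{M}{3L\lambda},B-\frac{M}{3L\lambda}]^M$ and the coordinates of $tV$ are independent and uniform on $[-\frac{M}{3L\lambda},\frac{M}{3L\lambda}]$. Their search region is nonempty only when $t\le1$, which we assume throughout.

**Theorem 1** (Sheth and Khardon, 2019, for constant $L(z)$). *For every $\theta\in\Theta$,*

$$\mathop{\mathrm E}_S R(\hat\theta)\le R(\theta)+\frac1\lambda\left[M+M\log\left(\frac{3BL\lambda}{M}\right)+\Psi(\lambda,n)\right], \tag{3}$$

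*where*

$$\Psi(\lambda,n)\triangleq\log\mathop{\mathrm E}_S\mathop{\mathrm E}_V\, e^{\lambda(R(V)-\hat R(V))}.$$

The original statement defines $\Psi$ through "some sample-independent distribution" on $\Theta$. Its proof takes that prior to be uniform and $\Theta$ to be the cube (see their equation (25) and Section C.1), and we have written both choices into the statement. This does not weaken it. The perturbed candidates fill the cube, so $\Theta$ cannot be smaller, and Section 3 shows that (3) is false for an arbitrary prior.

The proof (Appendix A) bounds $\Psi$ from below by keeping only those values of $V$ that fall in the small cube around $\hat\theta$. To turn the theorem into a rate, we also need an upper bound on $\Psi$. A lower-tail estimate due to Maurer (2003), reproved in Appendix A.1, gives the following.

**Corollary 2.** *Suppose that $\ell\ge b$ and that $\mathrm E_z(\ell(\theta,z)-b)^2\le\kappa$ for all $\theta\in\Theta$. With $\lambda=\sqrt n$, every $\theta\in\Theta$ satisfies*

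$$\mathop{\mathrm E}_S R(\hat\theta)\le R(\theta)+\frac1{\sqrt n}\left[M+M\log\left(\frac{3BL\sqrt n}{M}\right)+\frac\kappa2\right]. \tag{4}$$

When $|\ell|\le c$, we may take $b=-c$ and $\kappa=4c^2$. This recovers Corollary 2 of Sheth and Khardon (2019) exactly.

### 2.2. Application to Sparse GP Regression

Consider the zero-mean sparse GP of Titsias (2009), with a fixed kernel $K$, a fixed set $U$ of $d$ inducing inputs with $K_{UU}$ invertible, and noise variance $\sigma^2>0$. The approximate posterior over the inducing values is $\mathcal N(m,C^\top C)$ with $C$ triangular. The parameter $\theta$ lists the $M=d+d(d+1)/2$ free entries of $m$ and $C$. With $a=K_{UU}^{-1}K_{Ux}$, the predictive distribution at $x$ is Gaussian with mean and variance

$$\mu=a^\top m,\qquad s=\sigma^2+K(x,x)-K_{xU}\,a+\|Ca\|_2^2,$$

and its log loss is

$$\ell(\theta,(x,y))=\frac12\log(2\pi s)+\frac{(y-\mu)^2}{2s}. \tag{5}$$

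For unbounded labels, this loss is in general neither bounded nor uniformly Lipschitz. Sheth and Khardon analyze a smoothed version of it. Condition (1) and Corollary 2 apply to (5) itself.

**Corollary 3.** *If $\sup_xK(x,x)<\infty$ and $\mathrm E\,y^4<\infty$, then Randomized ERM with the loss (5) satisfies (4), with the finite constants $L$ and $\kappa$ given in Appendix B.*

## 3. Other Algorithms, Hypothesis Spaces, and Priors

**Unperturbed ERM.** Footnote 2 of Sheth and Khardon (2019) suggests that the perturbation is needed only for the analysis. Indeed, (3) also holds when $\hat\theta$ minimizes $\hat R$ itself over $(1-t)\Theta$. With $\hat L=\frac1n\sum_iL(z_i)$, we then have

$$\hat R(\hat\theta+tV)\le\hat R(\hat\theta)+\hat LBt\le\hat R((1-t)\theta)+\hat LBt\le\hat R(\theta)+2\hat LBt.$$

Hence $\mathrm E\,\hat R(\hat\theta+tV)\le R(\theta)+2LBt$. Together with $R(\hat\theta+tV)\ge R(\hat\theta)-LBt$, this replaces steps (c) and (d) in Appendix A. Steps (a) and (b) are unchanged.

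**Convex hypothesis spaces.** Let $\Theta$ be any compact convex set of positive volume that contains the origin, and let $\|\cdot\|$ be any norm bounded by $B$ on $\Theta$. The proof of Theorem 1 applies to algorithm (2) without change.

**Other priors.** The uniform law in $\Psi$ cannot be replaced by an arbitrary one. Take $M=B=L=n=1$, $\lambda=30$, and $\ell(\theta,(x,y))=\theta y$, where $y=1$ with probability $3/4$ and $y=-1$ otherwise. Then $R(\theta)=\theta/2$ and $\hat\theta=-(1-t)y_1$, so

$$\mathrm E\,R(\hat\theta)-R(-1)=\frac{1+t}{4}>\frac14.$$

Under any prior supported on $[-\frac1{30},\frac1{30}]$, the exponent in $\Psi$ is at most $3/2$, and hence $\Psi\le3/2$. Inequality (3) would then bound the same difference by $(1+\log90+3/2)/30<1/4$, a contradiction.

## 4. Conclusion

The risk bound for Randomized ERM follows from a volume ratio, Jensen's inequality, the definition of the algorithm, and the Lipschitz condition. The same argument covers unperturbed ERM, convex hypothesis spaces, and losses that are Lipschitz only on average. It keeps the dependence on the dimension $M$ of the original bound. Regularized objectives and hyperparameter selection are not addressed here.

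## Appendix A. Randomized ERM

By (1), $R$ is $L$-Lipschitz, and $|\ell(\theta,z)|$ is at most the integrable function $|\ell(0,z)|+BL(z)$. The expectations of risks below are therefore finite and may be taken in any order. An unmarked $\mathrm E$ is over both $S$ and $V$.

**Proof of Theorem 1.** For each sample, the set $\hat\theta+t\Theta$ lies in $(1-t)\Theta+t\Theta=\Theta$ and occupies a fraction $t^M$ of its volume. Restricting the integral of a function $g\ge0$ to this set gives

$$\mathop{\mathrm E}_V g(V)\ge t^M\mathop{\mathrm E}_V g(\hat\theta+tV). \tag{6}$$

Therefore, for any $\theta\in\Theta$,

$$
\begin{aligned}
\Psi(\lambda,n)+M\log\frac1t
&\overset{(a)}{\ge}\log\mathrm E\exp\Big(\lambda\big[R(\hat\theta+tV)-\hat R(\hat\theta+tV)\big]\Big)\\
&\overset{(b)}{\ge}\lambda\,\mathrm E\big[R(\hat\theta+tV)-\hat R(\hat\theta+tV)\big]\\
&\overset{(c)}{\ge}\lambda\,\mathrm E\big[R(\hat\theta+tV)-R((1-t)\theta+tV)\big]\\
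&\overset{(d)}{\ge}\lambda\big[\mathrm E\,R(\hat\theta)-R(\theta)-3LBt\big].
\end{aligned}
$$

Step (a) is (6) with $g=e^{\lambda(R-\hat R)}$, averaged over $S$. Step (b) is Jensen's inequality. Step (c) compares the minimizer $\hat\theta$ in (2) with the feasible point $(1-t)\theta$, and uses $\mathrm E_S\hat R=R$ at points that do not depend on $S$. Step (d) is the Lipschitz property of $R$, with $\|tV\|\le Bt$ and $\|t(V-\theta)\|\le2Bt$.

Since $3\lambda LBt=M$ and $1/t=3BL\lambda/M$, this is (3). ■

### A.1. Bounding $\Psi$

**Proof of Corollary 2.** Fix $\theta$, and let $W=\ell(\theta,z)-b\ge0$ and $\eta=\lambda/n$. We have $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $1+u\le e^u$ for all real $u$. Thus

$$\mathop{\mathrm E}_z e^{-\eta W}\le1-\eta\mathop{\mathrm E}_zW+\frac{\eta^2\kappa}{2}\le\exp\Big(-\eta\mathop{\mathrm E}_zW+\frac{\eta^2\kappa}{2}\Big).$$

By independence of the examples,

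$$\mathop{\mathrm E}_Se^{\lambda(R(\theta)-\hat R(\theta))}=\Big(e^{\eta\,\mathrm E_zW}\mathop{\mathrm E}_ze^{-\eta W}\Big)^n\le e^{\lambda^2\kappa/(2n)}.$$

Averaging over uniform $\theta$ gives $\Psi(\lambda,n)\le\lambda^2\kappa/(2n)$. Setting $\lambda=\sqrt n$ in (3) gives (4). ■

## Appendix B. Sparse GP Regression

**Proof of Corollary 3.** Let $k=\sup_xK(x,x)$. Every kernel value is at most $k$ in absolute value, so $A\triangleq\sup_x\|K_{UU}^{-1}K_{Ux}\|_1$ is finite. For $\theta\in\Theta$, the mean $\mu$ and each coordinate of $Ca$ are at most $AB$ in absolute value. The conditional variance $K(x,x)-K_{xU}a$ lies in $[0,k]$. Hence

$$|\mu|\le AB,\qquad \sigma^2\le s\le s_{\max}\triangleq\sigma^2+k+dA^2B^2. \tag{7}$$

If $\|\theta-\theta'\|=\delta$, then $|\mu-\mu'|\le A\delta$ and

$$|s-s'|\le\sum_{j=1}^d\big|((C-C')a)_j\big|\,\big|((C+C')a)_j\big|\le2dA^2B\delta.$$

Put $r=|y|+AB$. On the rectangle (7), the partial derivatives of (5) satisfy

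$$\left|\frac{\partial\ell}{\partial\mu}\right|\le\frac r{\sigma^2},\qquad\left|\frac{\partial\ell}{\partial s}\right|\le\frac1{2\sigma^2}+\frac{r^2}{2\sigma^4}.$$

By the mean value theorem, (1) holds with

$$L(z)=\frac{Ar}{\sigma^2}+dA^2B\left(\frac1{\sigma^2}+\frac{r^2}{\sigma^4}\right)$$

and any finite positive $L\ge\mathrm E_zL(z)$. Such an $L$ exists because $\mathrm E\,y^2<\infty$.

Finally, with $b=\frac12\log(2\pi\sigma^2)$,

$$0\le\ell(\theta,z)-b\le\frac12\log\frac{s_{\max}}{\sigma^2}+\frac{r^2}{2\sigma^2}.$$

Let $\kappa$ be the second moment of the right-hand side. It does not depend on $\theta$, and it is finite because $\mathrm E\,y^4<\infty$. Corollary 2 now applies. ■
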